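# Minimax Dictionary-based Estimation of Dynamical Operators from Short Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary of spectral decompositions restricts the estimation of an evolution operator to a low-dimensional, non-convex model. For the DOODL model of Germain et al., the known oracle inequality has a remainder of order $\sqrt{m\log(L_{\rm dec}n_{\rm eff})/n_{\rm eff}}$. Here $m$ is the intrinsic dimension, $L_{\rm dec}$ the Lipschitz constant of the decoder, and $n_{\rm eff}$ the effective trajectory length. We show that two least-squares fits on the same model achieve, with leading constant one, the remainder
$$\frac{m\log(e+r/m)+\log(1/\delta)}{n_{\rm eff}},$$
where $r$ is the number of spectral modes. The bound requires no conditioning, convexity, well-specification or burn-in. Matching lower bounds determine the minimax expected excess risk up to numerical constants. They cover all $m$ and $r\ge2$ under finite-range dependence, and all $\beta$-mixing profiles when $m\le r$. We also determine the slower minimax rate of estimators confined to the model. The proofs replace covering numbers by a dimension count for polynomials on one-directional slices of the decoder.

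## 1 Introduction

Transfer operators describe nonlinear dynamics through a linear action on observables, and they can be learned by regression along a trajectory [2, 3]. When the trajectory is short, unconstrained regression is unreliable and information from related systems becomes valuable. This paper determines how much data is needed once that information is stored in a dictionary of operators.

**Estimation on a learned manifold.** Germain, Chemlal, Flamary, Kostic and Lounici [1] introduced DOODL, which combines spectral atoms linearly and then restores bi-orthogonality. A new operator is fitted by empirical risk minimization (ERM) over the image of this decoder. Their main theorem is an oracle inequality with a square-root remainder for well-conditioned dictionaries and stationary $\beta$-mixing trajectories.

**Fast rates and dependent data.** For misspecified non-convex models, selecting one element of the model can force a square-root rate [13]. With independent data, the star algorithm [4, 6] and greedy $Q$-aggregation [5] avoid this by combining two elements. Fast rates under uniform mixing appear in [7].

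The closest general result is due to Ziemann, Tu, Pappas and Matni [8]. Under a norm equivalence and after a burn-in, they obtain a leading term free of the mixing time for convex or realizable classes. They also observe that the star algorithm removes the restriction to such classes. Brock and Nagler [9] obtain parametric rates of order $\log n/n$ under a Bernstein condition, with a constant factor on the approximation error. Kachaiev, Villa and Rosasco [3] treat regularized Koopman regression from an arbitrary initial state.

**The complexity of algebraic models.** Zhang and Kileel [10] bound covering numbers of polynomial and rational images, with a logarithmic dependence on the ambient dimension. Altschuler and Parrilo [11] use Hilbert functions to approximate kernels on varieties. Barvinok [12] bounds the maximum of a polynomial by applying a dimension count to a high power of it. We borrow this last device.

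**Research gap.** Combining blocking and the star algorithm with the covering bound of [1] points to a remainder of order $m\log(L_{\rm dec}n_{\rm eff})/n_{\rm eff}$. This leaves open whether the conditioning and the logarithm of the sample size are needed. It also leaves open how the rank enters and what dependence must cost.

**Contribution.** We show that the statistical complexity of the decoder is
$$D:=m\log(e+r/m).$$
Theorem 1 gives the remainder $(D+\log(1/\delta))/n_{\rm eff}$ and a new bound for the original ERM. Theorem 2 gives matching lower bounds, including the factor $\log(e+r/m)$ and the dependence on the mixing profile. Theorem 3 treats Markov chains started out of equilibrium and gives a mixing-free leading term.

The estimator is a variant of those in [4, 5]. The new ingredients are the slicing argument that produces $D$ and the dictionaries that show it is necessary.

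## 2 Background

**Spectral dictionaries & reconstruction.** Let $\mathcal H=\mathbb C^p$, with the real inner product $\langle u,v\rangle=\operatorname{Re}(u^*v)$. A dictionary consists of $d$ atoms $(\Lambda_j,L_j,R_j)$. Each $\Lambda_j$ is an $r\times r$ diagonal matrix, and $L_j,R_j\in\mathbb C^{p\times r}$ satisfy $L_j^*R_j=I_r$. For $\alpha$ in the simplex $\Delta^{d-1}$, put $R_\alpha=\sum_j\alpha_jR_j$, and define $L_\alpha,\Lambda_\alpha$ likewise. When $R_\alpha$ has full rank, the projection decoder of [1] returns
$$G_\alpha=R_\alpha\Lambda_\alpha\big[L_\alpha^*+(I_r-L_\alpha^*R_\alpha)(R_\alpha^*R_\alpha)^{-1}R_\alpha^*\big].\tag{1}$$
Condition (WC) of [1] asks for full rank on the whole simplex. The *intrinsic dimension* is the maximal rank of the differential of $\alpha\mapsto G_\alpha$. Since this map is rational, that rank is the dimension of its image.

**Risk and mixing.** We observe $X_1,\dots,X_{n+1}$ in a Polish space, with features $z_t=\phi(X_t)\in\mathcal H$ satisfying $\|\phi\|\le\kappa$. Writing $\mathbb E_\pi$ for expectation under the stationary law, set
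$$\widehat{\mathcal R}(G)=\frac1n\sum_{t=1}^n\|z_{t+1}-G^*z_t\|^2,\qquad \mathcal R(G)=\mathbb E_\pi\|z_2-G^*z_1\|^2 .$$
The associated seminorms are $\|H\|_n^2=\frac1n\sum_{t\le n}\|H^*z_t\|^2$ and $\|H\|_\pi^2=\mathbb E_\pi\|H^*z_1\|^2$. The coefficient $\beta(k)$ is the supremum over $t$ of the total variation distance between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ and the product of their laws.

**The existing guarantee.** Let $n_{\rm eff}=\lfloor n/(2\tau)\rfloor$, and let $M$ bound the norms $\|G_\alpha\|_{\rm op}$. Under (WC), the theorem of [1] states that ERM has excess risk over the learned model at most
$$c'\sqrt{\frac{\sigma_{\rm eff}^2\,m\log\big(ML_{\rm dec}(1+M)\kappa^2\sqrt{n_{\rm eff}}\big)+\log(1/\delta)}{n_{\rm eff}}}\tag{2}$$
with probability $1-\delta-2(n_{\rm eff}-1)\beta(\tau)$. Here $\sigma^2_{\rm eff}$ is an effective variance of the loss. The comparison with an oracle dictionary in [1] follows by adding the dictionary bias to both sides. The same addition applies to all our upper bounds.

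## 3 Optimal Operator Estimation on a Learned Dictionary

**Problem setting and assumptions.** The dictionary is independent of the trajectory, and we condition on it. Let $m\ge1$ be an integer bounding its intrinsic dimension. The model $\mathcal G$ is any nonempty compact set of operators of the form (1). Under (WC), it may be the entire image of the simplex. Define
$$M=\max_{G\in\mathcal G}\|G\|_{\rm op},\qquad B=(1+M)\kappa,\qquad G_\star\in\arg\min_{\mathcal G}\mathcal R,\qquad \mathcal E(G)=\mathcal R(G)-\mathcal R(G_\star).$$
The *convexity gap* is $A=\mathcal R(G_\star)-\min_{\operatorname{conv}\mathcal G}\mathcal R\in[0,B^2]$. Throughout, $C$ and the constants in $\lesssim$ and $\asymp$ are numerical, and minimizers are chosen measurably.

### 3.1 A two-step estimator

Define
$$\widehat G_1\in\arg\min_{G\in\mathcal G}\widehat{\mathcal R}(G),\qquad \widehat G_2\in\arg\min_{G\in\mathcal G}\Big\{\widehat{\mathcal R}(G)-\tfrac14\|G-\widehat G_1\|_n^2\Big\},\qquad \widehat G=\frac{\widehat G_1+\widehat G_2}2 .$$
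The operator $\widehat G_1$ is the estimator of [1]. Completing the square shows that $\widehat G_2$ solves the same least-squares problem with targets $(4z_{t+1}-\widehat G_1^*z_t)/3$. Thus $\widehat G$ costs two calls to the original solver, has no tuning parameter, and has rank at most $2r$.

**Statistical guarantees.** Put $\delta_\tau=(\lceil n/\tau\rceil-2)_+\,\beta(\tau)$. When $2\tau$ divides $n$, this is exactly the mixing term in the probability of (2).

**Theorem 1 (Fast oracle inequality).** *Let $(X_t)$ be stationary, $\tau\in[n]$ and $\delta\in(0,1)$. With probability at least $1-\delta-\delta_\tau$,*
$$\mathcal E(\widehat G)\le C\varepsilon,\qquad \mathcal E(\widehat G_1)\le C\big(\sqrt{A\varepsilon}+\varepsilon\big),\qquad\text{where }\ \varepsilon=\frac{B^2\tau\,(D+\log(1/\delta))}{n}.$$
*Moreover, with $\varepsilon_0=B^2\tau D/n$,*
$$\mathbb E\,\mathcal E(\widehat G)\le C\big(\varepsilon_0+B^2\beta(\tau)\big),\qquad \mathbb E\,\mathcal E(\widehat G_1)\le C\big(\sqrt{A\varepsilon_0}+\varepsilon_0+B^2\beta(\tau)\big).$$

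**Discussion.** The rate of $\widehat G$ is $1/n_{\rm eff}$, against $\sqrt{\log n_{\rm eff}/n_{\rm eff}}$ in (2). It does not depend on $p$, $d$, $L_{\rm dec}$ or the conditioning of the feature covariance. When $r\lesssim m$, the complexity is simply of order $m$. ERM shares the fast rate when $A=0$, for instance when the model contains the best linear predictor. The bounds in expectation do not require $n\beta(\tau)/\tau$ to be small. The proof is in Appendix B.

### 3.2 Minimax optimality

Call a dictionary *admissible* if it has $r$ modes, simple nonzero eigenvalues and intrinsic dimension at most $m$, and satisfies (WC) and $\sup_\alpha\|G_\alpha\|_{\rm op}\le2$. Take $\mathcal G$ to be its entire image. For a nonincreasing profile $b:\{1,2,\dots\}\to[0,1]$, define
$$\mathfrak M(b)=\sup_{\text{dictionary},\ \phi}\ \inf_{\widetilde G}\ \sup_{(X_t):\ \beta\le b}\mathbb E\,\mathcal E(\widetilde G).$$
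The first supremum is over admissible dictionaries, with any $p$ and $d$, and feature maps with $\kappa\le1$. The infimum is over all operator-valued estimators, and the last supremum is over stationary processes. Define $\mathfrak M_{\rm pr}(b)$ in the same way for *proper* estimators, meaning those of the form $G_{\hat\alpha}$.

**Theorem 2 (Minimax rates).** *Let $m\ge1$ and $r,n\ge2$.*

*(i) If $b(k)=\mathbf 1\{k<\tau\}$ with $2\le\tau\le n$, then*
$$\mathfrak M(b)\asymp\min\Big\{1,\ \frac{\tau D}{n},\ \sqrt{\frac{\tau r}{n}}\Big\},\qquad \mathfrak M_{\rm pr}(b)\asymp\min\Big\{1,\ \sqrt{\frac{\tau D}{n}},\ \sqrt{\frac{\tau r}{n}}\Big\}.$$

*(ii) If $m\le r$, then for every profile with $b(1)=1$,*
$$\mathfrak M(b)\asymp\min\Big\{1,\ \min_{\tau\in[n]}\Big(\frac{\tau D}{n}+b(\tau)\Big)\Big\}.$$

*The estimator $\widehat G$ attains the rates for $\mathfrak M$, and $\widehat G_1$ attains the rate for $\mathfrak M_{\rm pr}$.*

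**Discussion.** By (i), no analysis of the original estimator can remove the square root from (2) in general, so the fast rate requires leaving the model. By (ii), $\widehat G$ adapts to the mixing profile when $m\le r$.

- For $b(k)=k^{-a}$ and $n\ge D$, the minimax rate is $(D/n)^{a/(a+1)}$.
- For $b(k)=e^{-(k-1)/T}$, with $T\ge1$ and $n\ge2TD$, it is $\frac{TD}{n}\log\frac n{TD}$.

In particular, the logarithm that blocking produces under geometric $\beta$-mixing is necessary. The proof is in Appendix C.

### 3.3 Markov dynamics and mixing-free leading terms

Stronger assumptions on the dynamics reduce the cost of dependence. Let $D_2=m\log(e+r^2/m)$ and $\xi_t=z_{t+1}-G_\star^*z_t$, and put
$$\mathcal D=\{(G+G')/2-G_\star:\ G,G'\in\mathcal G\}.$$

**Theorem 3 (Refined dependence).** *Let $\delta\in(0,1)$ and $x=D_2+\log(1/\delta)$.*

*(a) Let $(X_t)$ be a Markov chain with kernel $P$, invariant law $\pi$ and arbitrary initial law. Suppose that $\sup_y\|P^T(y,\cdot)-\pi\|_{\rm TV}\le1/4$ for an integer $T\ge1$. Then $\mathcal E(\widehat G)\le CB^2Tx/n$ with probability at least $1-\delta$.*

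*(b) Let $(X_t)$ be stationary and $\tau\in[n]$. Suppose that, for all $H\in\mathcal D$ and $k\le\tau$,*
$$\|H^*z_1\|\le\Gamma\|H\|_\pi\ \text{ a.s.},\qquad \operatorname{Var}\Big(\sum_{t\le k}\langle\xi_t,H^*z_t\rangle\Big)\le k\nu\|H\|_\pi^2 .$$
*If $n\ge C\Gamma^2\tau x$, then with probability at least $1-\delta-\delta_\tau$,*
$$\mathcal E(\widehat G)\le C\Big[\frac{\nu x}{n}+\Big(\frac{B\Gamma\tau x}{n}\Big)^2\Big].$$

**Discussion.** Part (a) contains no factor $\log n$, even through a block length. Its complexity term is optimal up to the ratio $D_2/D$ (Remark 1). This ratio is bounded when $r^2\le m$ or $r\ge m^2$. Part (b) has the form discovered in [8]. What it adds is an explicit complexity for the decoder that is free of conditioning.

## 4 Conclusion

The cost of estimating an operator on a spectral dictionary is governed by $m\log(e+r/m)$, and two least-squares fits attain the minimax rate.

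Some limitations remain. As in [1], the guarantees concern global minimizers of non-convex problems. The lower bounds are worst-case over dictionaries: the hard dictionaries depend on $n$, have poorly conditioned eigenvectors, and use up to $2^m$ atoms when $m>r$. We do not know whether $D_2$ can be replaced by $D$ in Theorem 3(a), and we do not study the dictionary bias.

## A Algebraic Foundations

### A.1 Polynomials on the image of the decoder

We use two classical results.

- **Hilbert function bound [14].** On an irreducible complex affine variety $V$ of dimension $m$, the polynomials of degree at most $k\ge1$ span a space of dimension at most $\deg(V)\binom{m+k}{m}$.
- **Bihomogeneous Bézout bound [15].** Consider $m+s$ polynomial equations in $(\alpha,y)\in\mathbb C^m\times\mathbb C^s$, each of degree at most $a$ in $\alpha$ and at most $1$ in $y$. They have at most $a^m\binom{m+s}{m}$ isolated solutions.

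**Lemma 1 (Dimension count).** *Let $F(\alpha)=u(\alpha)+U(\alpha)S(\alpha)^{-1}v(\alpha)$, where $S$ is $s\times s$ with $\det S\not\equiv0$, and all entries of $u,U,S,v$ are real polynomials of degree at most $5$. Suppose the differential of $F$ has rank at most $m$. Then the real polynomials of degree at most $k$, restricted to the image of $F$, span a space of dimension at most*
$$5^m\binom{m+s}{m}\binom{m+k}{m}.$$

*Proof.* The bound increases with $m$, so we may assume that the maximal rank equals $m$. If $m=0$, then $F$ is constant and the claim holds.

Otherwise, extend $F$ to complex $\alpha$. The maximal rank is unchanged, because the minors of the Jacobian are real rational functions. The Zariski closure $V$ of the image is therefore irreducible of dimension $m$.

Choose an $m$-dimensional complex affine subspace $E$ such that $F|_E$ is defined and has injective differential at some point. Then $F|_E$ is a dominant map to $V$ between varieties of equal dimension. Its fibres are thus finite and nonempty over a dense Zariski-open set $V_0\subset V$.

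A generic affine subspace $\{l_1=\dots=l_m=0\}$ meets $V$ in $\deg V$ distinct points, all in $V_0$. Each preimage $\alpha\in E$ of one of these points gives a solution of
$$S(\alpha)y=v(\alpha),\qquad l_i\big(u(\alpha)+U(\alpha)y\big)=0\quad(i\in[m]).$$
These solutions are isolated: there are finitely many such $\alpha$, and $y$ is determined by $\alpha$ wherever $\det S\ne0$. The Bézout bound gives $\deg V\le5^m\binom{m+s}m$.

Finally, real polynomials that are linearly independent on the real image are independent over $\mathbb C$ on $V$, as one sees by taking real and imaginary parts. The Hilbert function bound concludes the proof. ∎

We apply Lemma 1 to (1), using real coordinates and letting $\alpha$ range over the affine hull of the simplex.

- For fixed $g\in\mathcal H$, the map $\alpha\mapsto G_\alpha g$ has the required form with $s=2r$. The linear system is $R_\alpha^*R_\alpha y=R_\alpha^*g$.
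- The map $\alpha\mapsto G_\alpha$ has the required form with $s=2r^2$. The linear system is $R_\alpha^*R_\alpha Y=I_r$.

Both maps have differential of rank at most $m$. We have $\binom{m+s}m\le(e(1+s/m))^m$ and $\binom{m+2q}m\le2^{m+2q}$. Passing to pairs of points at most squares the dimension. Hence, as spaces of functions of $(G,G')\in\mathcal G^2$,
$$\begin{aligned}\dim\{\text{polynomials of degree}\le2q\text{ in }(Gg,G'g)\}&\le e^{C(D+q)},\\ \dim\{\text{polynomials of degree}\le2q\text{ in }(G,G')\}&\le e^{C(D_2+q)}.\end{aligned}\tag{3}$$

### A.2 From pointwise moments to suprema

The next lemma combines the power device of [12] with the classical maximal-determinant choice of Auerbach and Fekete. For a random variable, $\|\cdot\|_q$ denotes its $L^q$ norm.

**Lemma 2 (Moment transfer).** *Let $\mathcal F$ be a finite-dimensional space of continuous real functions on a compact metric space $\mathcal V$. Let $q\ge1$ be an integer, and suppose that $\mathcal P=\operatorname{span}\{f^q:f\in\mathcal F\}$ has dimension at most $h$. Let $F$ be a random element of $\mathcal F$ with $\|F(v)\|_q\le w(v)$ for all $v$, where $w$ is continuous. Then there is a random variable $Z\ge0$ with $\|Z\|_q\le h^{1/q}$ such that, almost surely, $|F(v)|\le Zw(v)$ for all $v$.*

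*Proof.* Fix $\eta>0$. The functionals $\lambda_v:f\mapsto f(v)/(w(v)+\eta)^q$ form a compact set spanning the dual of $\mathcal P$. Among them choose a basis $(\lambda_{v_i})_i$ with maximal absolute determinant. By Cramer's rule, every $\lambda_v$ has coefficients in $[-1,1]$ in this basis. Evaluating at $F^q$ gives
$$Z_\eta^q:=\sup_v\frac{|F(v)|^q}{(w(v)+\eta)^q}\le\sum_i\frac{|F(v_i)|^q}{(w(v_i)+\eta)^q}.$$
The points $v_i$ are deterministic, so $\mathbb EZ_\eta^q\le h$. Take $Z=\lim_{\eta\downarrow0}Z_\eta$ and use monotone convergence. ∎

## B Statistical Guarantees

### B.1 Setup and notation

For $H\in\mathcal D$ we have $\|H^*z_t\|\le2B$ and $\|\xi_t\|\le B$. Define
$$Q(H)=\|H\|_n^2-\|H\|_\pi^2,\qquad W(H)=\frac1n\sum_{t=1}^n\langle H^*z_t,\xi_t\rangle-\mathbb E_\pi\langle H^*z_1,\xi_1\rangle .$$
Expanding the square gives
$$\mathcal E(G_\star+H)=\widehat{\mathcal R}(G_\star+H)-\widehat{\mathcal R}(G_\star)-Q(H)+2W(H).\tag{4}$$

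**Coupling.** Let $U,V$ be random variables in Polish spaces. Berbee's lemma [16] constructs, from $(U,V)$ and independent auxiliary randomness, a copy of $V$ that is independent of $U$. The copy differs from $V$ with probability equal to the $\beta$ coefficient of $(U,V)$.

For a stationary process, split $[n]$ into $\lceil n/\tau\rceil$ consecutive blocks of length $\tau$, the last possibly shorter. Attach to each block its pairs $(z_t,z_{t+1})$. States used by distinct blocks of equal parity are at least $\tau$ steps apart. Apply Berbee's lemma successively along the odd blocks, and then along the even blocks.

We obtain a second sample of $n$ pairs. Its blocks have the original laws and are independent within each parity. The first two blocks are unchanged, and every other block is changed with probability at most $\beta(\tau)$. The fraction $\Theta$ of changed pairs therefore satisfies
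$$\mathbb E\Theta\le\beta(\tau),\qquad\mathbb P(\Theta>0)\le\delta_\tau.\tag{5}$$
Write $\widetilde Q,\widetilde W$ for the processes computed on the second sample. By boundedness,
$$|Q-\widetilde Q|+|W-\widetilde W|\le8B^2\Theta\quad\text{on }\mathcal D.\tag{6}$$

**Scalar inequalities.** Let $Y_i$ be independent with $\sum_i\mathbb E[Y_i^2e^{|Y_i|/c}]\le v$. Bernstein's inequality in moment form [17, Theorems 2.10 and 2.3] gives, for $q\ge2$,
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_q\le C(\sqrt{qv}+qc).\tag{7}$$
Let $(Y_t)$ be a stationary Markov chain with total variation mixing time at most $T$, and let $f$ be bounded. Integrating Paulin's Bernstein inequality [18], with his bound $1/(2T)$ on the pseudo spectral gap, gives
$$\Big\|\sum_{t\le n}\big(f(Y_t)-\mathbb Ef(Y_t)\big)\Big\|_q\le C\Big(\sqrt{qnT\operatorname{Var}f(Y_1)}+qT\|f\|_\infty\Big).\tag{8}$$

### B.2 Technical results

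The first lemma plays the role of the geometric inequality of [6].

**Lemma 3 (Basic inequalities).** *With $H=\widehat G-G_\star$ and $H_1=\widehat G_1-G_\star$, both in $\mathcal D$,*
$$\mathcal E(\widehat G)\le2|\widetilde Q(H)|+2|\widetilde W(H)|-\tfrac1{10}\|H\|_\pi^2+16B^2\Theta,$$
$$\mathcal E(\widehat G_1)\le2|\widetilde Q(H_1)|+2|\widetilde W(H_1)|+16B^2\Theta .$$

*Proof.* The parallelogram identity and the optimality of both steps give
$$\begin{aligned}\widehat{\mathcal R}(\widehat G)&=\tfrac12\widehat{\mathcal R}(\widehat G_1)+\tfrac12\Big[\widehat{\mathcal R}(\widehat G_2)-\tfrac14\|\widehat G_2-\widehat G_1\|_n^2\Big]-\tfrac12\|\widehat G-\widehat G_1\|_n^2\\&\le\widehat{\mathcal R}(G_\star)-\tfrac18\|G_\star-\widehat G_1\|_n^2-\tfrac12\|\widehat G-\widehat G_1\|_n^2\\&\le\widehat{\mathcal R}(G_\star)-\tfrac1{10}\|H\|_n^2 .\end{aligned}$$
The last step uses $(a+b)^2\le10(a^2/8+b^2/2)$. Substitute $\|H\|_n^2=\|H\|_\pi^2+Q(H)$, then use (4) and (6). The second claim follows from (4), (6) and $\widehat{\mathcal R}(\widehat G_1)\le\widehat{\mathcal R}(G_\star)$. ∎

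Applying Lemma 2 directly to operators would give the complexity $D_2$. To obtain $D$, we apply it in one random direction at a time. We average over the direction only after normalizing by the local variance.

**Proposition 4 (Localized deviations).** *Let $q\ge D$ be an integer and $\varepsilon_q=B^2\tau q/n$. There is $Z\ge0$ with $\|Z\|_q\le C$ such that, almost surely,*
$$|\widetilde Q(H)|+|\widetilde W(H)|\le Z\big(\sqrt{\varepsilon_q}\,\|H\|_\pi+\varepsilon_q\big)\qquad\text{for all }H\in\mathcal D.$$

*Proof.* Note that $q\ge2$, since $D>1$. We work on the coupled sample. Put $h_t=H^*z_t$. Let $F=\widetilde Q$ and $u_t=h_t$, or let $F=\widetilde W$ and $u_t=\xi_t$. In both cases $\|h_t\|,\|u_t\|\le2B$.

**Step 1: Slicing.** Let $g$ be a standard Gaussian vector in $\mathcal H\cong\mathbb R^{2p}$, independent of the data. Define
$$f_{t,g}(H)=\langle h_t,g\rangle\langle u_t,g\rangle,\qquad F_g(H)=\frac1n\sum_t\big(f_{t,g}(H)-\mathbb E_\pi f_{1,g}(H)\big).$$
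Then $F=\mathbb E_gF_g$. Moreover $\langle h_t,g\rangle=\langle z_t,Hg\rangle$. Writing $H=(G+G')/2-G_\star$, we see that $F_g$ is a polynomial of degree at most two in $(Gg,G'g)$.

**Step 2: Average variance of a slice.** Let $c=16B^2$ and
$$v_g(H)=\mathbb E_\pi\big[f_{1,g}(H)^2e^{|f_{1,g}(H)|/c}\big].$$
Given the data, $f_{1,g}=\|h_1\|\|u_1\|\gamma_1\gamma_2$, where $\gamma_1,\gamma_2$ are standard normal and possibly correlated. Thus $|f_{1,g}|/c\le(\gamma_1^2+\gamma_2^2)/8$. Fubini and Cauchy–Schwarz yield
$$\mathbb E_gv_g(H)\le4B^2\|H\|_\pi^2\;\mathbb E\big[\gamma_1^4e^{\gamma_1^2/4}\big]\le CB^2\|H\|_\pi^2.\tag{9}$$

**Step 3: Pointwise moments.** Fix $g$ and $H$. Within each residue class of $t$ modulo $2\tau$, the coupled pairs are independent and have the stationary law. Apply (7) to each class and sum the bounds. If the classes have sizes $n_i$, then $\sum_i\sqrt{n_i}\le\sqrt{2\tau n}$. Therefore
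$$\|F_g(H)\|_q\le w_g(H):=C\Big(\sqrt{\tau q\,v_g(H)/n}+\varepsilon_q\Big).$$
The weight $w_g(H)$ is positive and continuous in $(g,H)$.

**Step 4: Uniformity and averaging.** Let $Z_g=\max_{H\in\mathcal D}|F_g(H)|/w_g(H)$. Lemma 2 on $\mathcal G^2$ and the first bound in (3) give
$$\|Z_g\|_q\le e^{C(D+q)/q}\le C\qquad\text{for every }g.$$
By Cauchy–Schwarz and (9), simultaneously for all $H\in\mathcal D$,
$$|F(H)|\le\mathbb E_g[Z_gw_g(H)]\le C(\mathbb E_gZ_g^2)^{1/2}\big(\sqrt{\varepsilon_q}\|H\|_\pi+\varepsilon_q\big).$$
Jensen's inequality gives $\mathbb E(\mathbb E_gZ_g^2)^{q/2}\le\mathbb E_g\mathbb EZ_g^q\le C^q$. Adding the bounds for the two choices of $F$ finishes the proof. ∎

### B.3 Main results

**Proof of Theorem 1.** Let $q$ and $Z$ be as in Proposition 4.

**Step 1: The two-step estimator.** Insert Proposition 4 into Lemma 3 and maximize over $\|H\|_\pi$. This gives
$$\mathcal E(\widehat G)\le(10Z^2+2Z)\varepsilon_q+16B^2\Theta.\tag{10}$$

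**Step 2: ERM.** Let $G_\circ$ minimize $\mathcal R$ on the compact set $\operatorname{conv}\mathcal G$. First-order optimality gives $\|G-G_\circ\|_\pi^2\le\mathcal R(G)-\mathcal R(G_\circ)$ on that set. With $\mathcal E_1=\mathcal E(\widehat G_1)\ge0$, it follows that
$$\|H_1\|_\pi\le\sqrt{\mathcal E_1+A}+\sqrt A\le\sqrt{\mathcal E_1}+2\sqrt A .$$
Use Lemma 3, Proposition 4 and $2Z\sqrt{\varepsilon_q\mathcal E_1}\le\mathcal E_1/2+2Z^2\varepsilon_q$ to obtain
$$\mathcal E_1\le8Z\sqrt{A\varepsilon_q}+4(Z^2+Z)\varepsilon_q+32B^2\Theta.\tag{11}$$

**Step 3: Choice of the moment.** For the probability bounds, take $q=\lceil D+\log(1/\delta)\rceil$. Markov's inequality gives $\mathbb P(Z>eC)\le e^{-q}\le\delta$. By (5), $\Theta=0$ outside an event of probability $\delta_\tau$. For the bounds in expectation, take $q=\lceil D\rceil$ and integrate (10) and (11), using $\mathbb EZ^2\le C$ and (5). ∎

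**Proof of Theorem 3.** Take $q=\lceil D_2+\log(4/\delta)\rceil\lesssim x$. The processes $\widetilde Q,\widetilde W$ are polynomials of degree at most two in $(G,G')$. By Lemma 2, the second bound in (3) and Markov's inequality, their pointwise $L^q$ bounds below hold uniformly over $\mathcal D$, up to a numerical factor, with probability at least $1-\delta/2$.

*(a)* After $kT$ steps, the chain is within total variation distance $2^{-k}$ of $\pi$. Take $k=\lceil\log_2(2/\delta)\rceil$. We can then couple the chain with a stationary copy so that, with probability at least $1-\delta/2$, the two agree from time $kT+1$ onwards. Use this copy as the second sample. Inequality (6) and Lemma 3 remain valid, and $\Theta\le kT/n$ on the coupling event.

The chain of consecutive pairs has mixing time at most $T+1$. The summands of $\widetilde Q,\widetilde W$ are bounded by $4B^2$ and have variance at most $4B^2\|H\|_\pi^2$. By (8),
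$$\|\widetilde Q(H)\|_q+\|\widetilde W(H)\|_q\le C\big(\sqrt{\varepsilon'}\|H\|_\pi+\varepsilon'\big),\qquad\varepsilon'=B^2Tq/n.$$
Make this bound uniform and conclude as in (10).

*(b)* Use the block coupling. The block sums for $n\widetilde W(H)$ are bounded by $C\tau B\Gamma\|H\|_\pi$, and their variances add up to at most $n\nu\|H\|_\pi^2$. For $n\widetilde Q(H)$, the corresponding bounds are $C\tau\Gamma^2\|H\|_\pi^2$ and $n\tau\Gamma^2\|H\|_\pi^4$. Applying (7) to the centred block sums of each parity gives
$$\|\widetilde W(H)\|_q\lesssim\|H\|_\pi\Big(\sqrt{\frac{\nu q}n}+\frac{B\Gamma\tau q}n\Big),\qquad \|\widetilde Q(H)\|_q\lesssim\|H\|_\pi^2\Big(\sqrt{\frac{\Gamma^2\tau q}n}+\frac{\Gamma^2\tau q}n\Big).$$
Make these bounds uniform. The condition on $n$ ensures $|\widetilde Q(H)|\le\|H\|_\pi^2/40$. On the event $\Theta=0$, Lemma 3 then gives $\mathcal E(\widehat G)\le2|\widetilde W(H)|-\|H\|_\pi^2/20$. Maximizing over $\|H\|_\pi$ proves the claim. ∎

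## C Minimax Lower Bounds

### C.1 Setup and notation

Let $e_1,\dots,e_K$ be orthonormal real vectors. Let $o_1,\dots,o_K$ be real unit vectors orthogonal to all of them, with repetitions allowed. For $f\in\mathbb C^K$, write
$$G[f]=\sum_{a=1}^Kf_a\,e_ao_a^* .$$
We call $(K,\rho)$ *realizable* if there are such vectors and a continuous map $f:\Delta^{d-1}\to\mathbb C^K$ with the following properties.

1. For every $\sigma\in\{\pm1\}^K$, some $\alpha$ satisfies $\max_a|f_a(\alpha)-\sigma_a|\le1/2$.
2. For every $\eta\in(0,1)$, some admissible dictionary satisfies $\sup_\alpha\|G_\alpha-\rho G[f(\alpha)]\|_{\rm op}\le\eta$.

The realization is *unimodular* if $|f_a(\alpha)|=1$ for all $a$ and $\alpha$.

### C.2 Technical results

**Lemma 5 (Hard dictionaries).** *Let $r\ge2$.*

*(a) For some $K\gtrsim\min(D,r)$, the pair $(K,1)$ has a unimodular realization with $d\le m+1$.*

*(b) For every $K\in[m]$, the pair $(K,\lceil K/r\rceil^{-1/2})$ is realizable.*

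*Proof of (a).* **Step 1: One block.** Fix an integer $h\ge1$. On $\mathbb C^{h+1}$, with basis $u_0,\dots,u_h$, let $Su_0=0$ and $Su_l=u_{l-1}$ for $l\ge1$. For $\theta\in\mathbb R$ and $t>1$, put
$$w(\theta)=\frac{1+i\theta}{1-i\theta},\qquad R(\theta)=(1-i\theta)I-t(1+i\theta)S,\qquad\Lambda=t^{-h}u_0u_0^*.$$
The matrix $R(\theta)=(1-i\theta)(I-twS)$ is affine in $\theta$ and always invertible. Since $Su_0=0$ and $u_0^*S^l=u_l^*$,
$$R(\theta)\Lambda R(\theta)^{-1}=\sum_{l=0}^ht^{l-h}w(\theta)^l\,u_0u_l^* .$$
As $t\to\infty$, this converges to $w(\theta)^hu_0u_h^*$ uniformly in $\theta$, because $|w|=1$.

**Step 2: Sign patterns.** We use the familiar encoding of bits by lacunary frequencies. Given $c_0,\dots,c_{k-1}\in\{0,1\}$, let $\varphi=\pi\sum_{l<k}c_l8^{-l}$. Modulo $2\pi$, the angle $8^j\varphi$ is within $\pi/7$ of $\pi c_j$. Hence
$$|e^{i8^j\varphi}-(-1)^{c_j}|<1/2\qquad\text{for all }j<k.$$
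The range of $w$ is dense in the unit circle. So, for some finite $\theta_0$, the vector $(w(\theta)^{8^j})_{j<k}$ comes within $1/2$ of every sign pattern, coordinatewise, as $\theta$ ranges over $[-\theta_0,\theta_0]$.

**Step 3: Assembly.** Put $m_0=\min(m,\lfloor r/2\rfloor)$ and $k=1+\lfloor\log_8(r/(2m_0))\rfloor$. Take $d=m_0+1$ and $\theta_l=\theta_0(2m_0\alpha_l-1)$ for $l\in[m_0]$. Every point of $[-\theta_0,\theta_0]^{m_0}$ is attained on the simplex.

For each $l\in[m_0]$ and $0\le j<k$, take one block with $h=8^j$ and parameter $\theta_l$. Their total size is
$$m_0\sum_{j<k}(8^j+1)\le2m_08^{k-1}\le r.$$
Form their direct sum, and pad it to size $r$ with an identity block in $R$ and zeros in $\Lambda$. This defines an affine, everywhere invertible $R_\alpha$ with $p=r$. At each vertex of the simplex, set $L^*=R^{-1}$.

For square invertible $R_\alpha$, formula (1) reduces to $G_\alpha=R_\alpha\Lambda R_\alpha^{-1}$. By Step 1, this converges uniformly to $G[f(\alpha)]$, where $f_{(l,j)}=w(\theta_l)^{8^j}$ and $e_{(l,j)},o_{(l,j)}$ are the first and last basis vectors of the block. The limit has norm one.

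Fix $t$ large, and then perturb the diagonal of $\Lambda$ to distinct nonzero values. By compactness, the resulting change in $G_\alpha$ can be made uniformly small. The dictionary is admissible, since its intrinsic dimension is at most $d-1\le m$. Finally, $K=m_0k$ satisfies $K\gtrsim D$ if $m\le r/2$, and $K\gtrsim r$ otherwise.

*Proof of (b).* Let $p=K+r$, and let $U$ have $r$ real orthonormal columns orthogonal to all $e_a$. Choose the $o_a$ among these columns, using each at most $\lceil K/r\rceil$ times. With $\rho=\lceil K/r\rceil^{-1/2}$, we have $\|\rho G[f]\|_{\rm op}\le1$ for $f\in[-1,1]^K$.

For each $\sigma\in\{\pm1\}^K$, take the atom
$$L=U,\qquad R=(I+t\rho G[\sigma])U,\qquad\Lambda=t^{-1}I_r.$$
Then $L_\alpha^*R_\alpha=I_r$ for all $\alpha$, so (WC) holds. Formula (1) gives
$$G_\alpha=t^{-1}UU^*+\rho G[f(\alpha)],\qquad f(\alpha)=\sum_\sigma\alpha_\sigma\sigma .$$
Take $t$ large and perturb $\Lambda$ as before. The operator remains affine in $f(\alpha)\in\mathbb R^K$, so the intrinsic dimension is at most $K$. ∎

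**Proposition 6 (Testing bound).** *Let $2\le\tau\le n$, $\omega\in(0,1]$ and $N=\omega n/\tau$. Suppose that $b(k)\ge\omega$ for $k<\tau$. If $(K,\rho)$ is realizable with $0<\rho\le1$, then*
$$\mathfrak M(b)\gtrsim\omega\min(\rho^2,K/N).$$
*If $(K,1)$ has a unimodular realization, then*
$$\mathfrak M_{\rm pr}(b)\gtrsim\omega\min\big(1,\sqrt{K/N}\big).$$

*Proof.* We use Assouad's method [19]. Let $\mu=\frac15\min(\rho,\sqrt{K/N})$, with $\rho=1$ for the second claim. Let $s\in(0,1]$ be chosen below.

**Step 1: The process.** Fix $\sigma\in\{\pm1\}^K$ and let $\ell=\tau-1$. At every integer time, draw independently:

- a mark, present with probability $\omega/(2\ell)$;
- a label $(a,y)$, with $a$ uniform on $[K]$, $y\in\{\pm1\}$ and $\mathbb E[y\mid a]=\mu\sigma_a$;
- a uniform sign $\zeta_t$.

Let $I_t$ indicate that $(t-\ell,t]$ contains a mark. If $I_t=1$, let $(a_t,y_t)$ be the label of the latest mark and put $Y_t=(a_t,y_t,\zeta_t)$. Otherwise let $Y_t$ be a null symbol. Define the stationary process $X_t=(Y_{t-1},Y_t)$ and the features
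$$\phi(X_t)=2^{-1/2}\big(sI_t\zeta_te_{a_t}+I_{t-1}\zeta_{t-1}y_{t-1}o_{a_{t-1}}\big).$$
The map $\phi$ does not depend on $\sigma$, and $\|\phi\|\le1$. Also $\pi_0:=\mathbb P(I_t=1)\ge1-e^{-\omega/2}\ge\omega/4$.

**Step 2: Mixing.** The state $X_t$ depends only on the draws at times $t-\ell,\dots,t$. Hence $\beta(\tau)=0$.

Now resample the draws at times $1-\ell,\dots,0$. This produces a copy of $(X_t)_{t\ge1}$ independent of $(X_t)_{t\le0}$. The copy equals the original unless one of the $2\ell$ old or new draws carries a mark. Hence $\beta(1)\le\omega$, and so $\beta\le b$.

**Step 3: Indistinguishability.** The observations are a function of the marks, the signs, and the labels of the marked times in $[1-\ell,n+1]$. The expected number of such labels is $(n+\tau)\omega/(2\ell)\le3N$.

Flipping one coordinate of $\sigma$ changes the law of a label by Kullback–Leibler divergence
$$\frac{\mu}{K}\log\frac{1+\mu}{1-\mu}\le\frac{3\mu^2}K .$$
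The divergence between the two laws of the trajectory is thus at most $9N\mu^2/K\le9/25$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\overline{\mathbb E}$ include an average over uniform $\sigma$. Pair each $\sigma$ with its flip at coordinate $a$. For every real statistic $\psi$, we obtain
$$\overline{\mathbb E}(\psi-\sigma_a)^2\ge\tfrac12,\qquad\text{and}\qquad\overline{\mathbb E}[\sigma_a\psi]\le\tfrac12\ \text{ if }|\psi|\le1.\tag{12}$$
The first inequality integrates $\frac12[(\psi-1)^2+(\psi+1)^2]\ge1$ against the minimum of the two laws. The second is the dual characterization of total variation.

**Step 4: The risk.** Averaging over $\zeta_{t-1},\zeta_t,\zeta_{t+1}$ removes all cross terms in $\|z_{t+1}-G^*z_t\|^2$. For every operator $G$,
$$\mathcal R(G)=c_0+\frac{\pi_0}{2K}\sum_a\Big(\|sG^*e_a-\mu\sigma_ao_a\|^2+\|G^*o_a\|^2\Big),\tag{13}$$
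where $c_0$ depends on neither $G$ nor $\sigma$. Note that $G[f]^*e_a=\bar f_ao_a$ and $G[f]^*o_a=0$. Replacing $G_\alpha$ by $\rho G[f(\alpha)]$ changes the risk by at most $C\eta$.

**Step 5: Arbitrary estimators.** Take $s=\mu/\rho$. By property 1 of a realization,
$$\mathcal R(G_\star)\le c_0+\pi_0\mu^2/8+C\eta .$$
For any estimator $\widetilde G$, apply (12) with $\psi=\langle s\widetilde G^*e_a,o_a\rangle/\mu$. Then (13) gives $\overline{\mathbb E}\mathcal R(\widetilde G)\ge c_0+\pi_0\mu^2/4$. Letting $\eta\downarrow0$ yields $\mathfrak M(b)\ge\pi_0\mu^2/8$.

**Step 6: Proper estimators.** Take $s=1$. For unimodular $f$, formula (13) becomes
$$\mathcal R(G[f])=c_1-\frac{\pi_0\mu}K\sum_a\sigma_a\operatorname{Re}f_a ,$$
with $c_1$ constant. By property 1, some $\alpha$ satisfies $\sigma_a\operatorname{Re}f_a(\alpha)=1-|f_a(\alpha)-\sigma_a|^2/2\ge7/8$ for all $a$. For any estimator $\hat\alpha$, (12) gives $\overline{\mathbb E}[\sigma_a\operatorname{Re}f_a(\hat\alpha)]\le1/2$. Letting $\eta\downarrow0$ yields $\mathfrak M_{\rm pr}(b)\ge3\pi_0\mu/8$. ∎

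### C.3 Main results

**Proof of Theorem 2.** We use two elementary facts: $D\lesssim r$ when $m\le r$, and $D\asymp m$ when $m>r$.

**Step 1: Upper bounds.** Here $B\le3$, and both estimators satisfy $\mathcal E\le B^2$. Theorem 1 supplies every term except $\sqrt{\tau r/n}$ in (i).

For that term, let $\Sigma_0$ and $\Sigma_1$ be the centred empirical means of $z_tz_t^*$ and $z_tz_{t+1}^*$. When $\beta(\tau)=0$, summands more than $\tau$ steps apart are independent, so $\mathbb E\|\Sigma_j\|_F^2\le(2\tau+1)/n$. Up to a term independent of $G$,
$$\widehat{\mathcal R}(G)-\mathcal R(G)=\operatorname{tr}(GG^*\Sigma_0)-2\operatorname{Re}\operatorname{tr}(G^*\Sigma_1).$$
On $\operatorname{conv}\mathcal G$ we have $\|G\|_F\le2\sqrt r$ and $\|GG^*\|_F\le4\sqrt r$. Both estimators lie in this set and have empirical risk at most $\widehat{\mathcal R}(G_\star)$. Their expected excess risk is therefore at most $C\sqrt{\tau r/n}$.

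**Step 2: Lower bounds in (i).** Apply Proposition 6 with $\omega=1$ and $N=n/\tau$. Lemma 5(a) gives the bound for proper estimators. It also gives the bound for arbitrary estimators when $m\le r$.

When $m>r$, use Lemma 5(b) with $K=\min(m,\lceil\sqrt{rN}\rceil)$. Since $\rho^2\ge\frac12\min(1,r/K)$,
$$\mathfrak M(b)\gtrsim\min\Big(1,\frac rK,\frac KN\Big)\gtrsim\min\Big(1,\frac mN,\sqrt{\frac rN}\Big).$$

**Step 3: Lower bound in (ii).** If $D\ge n/2$, Proposition 6 with $\tau=2$ and $\omega=1$, together with Lemma 5(a), gives $\mathfrak M(b)\gtrsim1$.

Otherwise, let $\tau_\star$ be the least $\tau$ with $b(\tau)\le\tau D/n$. Then $2\le\tau_\star\le n$. Take $\omega=b(\tau_\star-1)$, so that $\omega>(\tau_\star-1)D/n\ge\tau_\star D/(2n)$. Proposition 6 and Lemma 5(a) give
$$\mathfrak M(b)\gtrsim\min\Big(\omega,\frac{\tau_\star D}n\Big)\ge\frac{\tau_\star D}{2n}\ge\frac14\Big(\frac{\tau_\star D}n+b(\tau_\star)\Big).\qquad∎$$

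**Remark 1 (Markov chains).** The lower bounds in Theorem 2(i) also hold over stationary finite-state Markov chains with mixing time at most $2\tau+1$. In Step 1 of Proposition 6, use marks of probability $1/\tau$ and keep each label until the next mark. Then $\pi_0=1$ and $(X_t)$ is Markov. It has the stated mixing time, since $(1-1/\tau)^{2\tau}<1/4$. The expected number of observed labels is at most $1+(n+1)/\tau\le3n/\tau$. Steps 3–6 therefore apply unchanged, with $\omega=1$.
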